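# Average Consensus with Sleeping Nodes on Unknown Digraphs: Polynomial Worst-Case Awake Time with Short Packets, Polylogarithmic with Long Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery-powered radio spends energy whenever it is on, including while it waits for a packet. We study how many time steps the busiest node must spend awake to reach average consensus on a synchronous, strongly connected digraph of unknown topology, with $n$ nodes that have unique identifiers. Over bidirectional links, $O(\log n)$ awake steps with $O(\log n)$-bit packets are known to suffice for short initial values. We prove that over one-way links, packets of this length force $\Omega(n^{1/11}/\log^{8/11}n)$ awake steps in the worst case. The bound holds for randomized algorithms with unlimited running time, on digraphs with in- and out-degrees at most two, even if every node knows $n$ and its neighbors. It applies already to estimating the average of bits with error below $1/4$, and to broadcasting one bit. We also show that the restriction on packet length is essential. With packets of polynomial length, a randomized algorithm that knows no global parameter computes the exact average and switches every radio off, using polylogarithmically many awake steps per node and polynomial time with high probability.

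## 1 INTRODUCTION

Averaging is a basic step in distributed estimation, optimization and control. A wireless implementation faces three constraints. Packets are short, so the exchanged values are quantized. Transmission ranges differ, so links may work in one direction only. Batteries are small, so each node should be inactive most of the time.

Rikos, Hadjicostis and Johansson [1] consider these constraints together. They propose an event-triggered quantized algorithm for exact averaging on strongly connected digraphs, in which transmissions eventually stop. They leave open the minimum energy per node and operation under an energy budget. Their account charges for bits that are sent, received or processed, and a waiting node hibernates at no cost. However, a node that reacts to events must keep its receiver on, and idle listening is a major drain on ordinary radios.

The *sleeping model* [2], like the earlier energy model for radio networks [3], includes this cost. A node pays for each step in which it is awake, and packets addressed to a sleeping node are lost. For bidirectional links, global computation in this model is well understood. A spanning tree that supports aggregation can be built with $O(\log n)$ awake steps and short packets [4, 5], and $\Omega(\log n)$ awake steps are necessary even for broadcast [3, 5]. Breadth-first search needs only polylogarithmically many awake steps [6, 7]. Polynomial lower bounds were recently obtained in [8] for problems such as diameter and all-pairs shortest paths, in which many bits must cross a small cut. Broadcasting one bit creates no such traffic.

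For one-way links, classical work concerns messages and time. Afek and Gafni [9] construct spanning trees with polynomial communication. Kuhn and Oshman [10] prove time lower bounds for aggregation by nodes that do not know their out-neighbors. The low-energy algorithms above rely on replies from neighbors and do not extend to digraphs. To our knowledge, the awake time needed for broadcast on unknown digraphs, and for averaging with known out-neighbors, was only known to lie between $\Omega(\log n)$ and $O(n)$.

### 1.1 Main Contributions

All results concern synchronous, static, strongly connected digraphs with unique identifiers.

- **Short packets force polynomial awake time (Theorem 2).** Suppose that an algorithm with $B$-bit packets and $K$ awake steps per node estimates the average of bits with error below $1/4$, with probability at least $2/3$, on every $n$-node digraph with in- and out-degrees at most two. Then
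$$K^4\,(KB+\log n)^7\log n=\Omega(n).$$
This is our main result. It allows unlimited time, memory and shared randomness, and knowledge of $n$ and of all neighbors' identifiers.
- **Long packets allow polylogarithmic awake time (Theorem 1).** For each fixed $\delta>0$, we give a randomized algorithm with packets of polynomial length that always returns the exact average. With high probability it stops after $O(n^{2+\delta})$ steps, of which each node is awake for $\log^{O(1)}n$. It needs neither $n$ nor the out-degrees.
- **Consequences for energy (Section 6).** If an awake step costs energy proportional to the packet length $B\ge\log n$, then the worst-case energy of the busiest node is at least polynomial for every $B$. The lower bound also holds for max-consensus and one-bit broadcast.

The algorithm adapts the pivot labels used for parallel reachability in [11, 12] and the random radii used in directed low-diameter decompositions (see [13]). Those methods search both forwards and backwards, whereas our nodes use only information from upstream. We also use least-element lists [14], roundtrip clusters [15], and bootstrapping from one distance scale to the next, as in [6, 7].

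The lower bound uses the relation between information and Hellinger distance from [16]. Its new ingredients are the network of Section 5.1 and a self-bounding estimate of the feedback in that network (Lemma 8).

### 1.2 Paper Organization

Section 2 gives the model and the analytical tools, and Section 3 states the problems. Section 4 presents and analyzes the algorithm. Section 5, which can be read independently of Section 4, proves the lower bound. Section 6 derives energy requirements, and Section 7 concludes.

## 2 NOTATION AND BACKGROUND

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm.

### 2.1 Graph-Theoretic Notions

The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ edges. An edge $u\to v$ carries packets from $u$ to $v$ only. The length of a shortest path from $u$ to $v$ is $d(u,v)$. Nodes have distinct identifiers of $O(\log n)$ bits.

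### 2.2 Node Operation

Nodes start together and share a clock. At each step a node is awake or asleep. An awake node may send a packet on each outgoing edge, chosen according to what it knew before that step. On each incoming edge it hears the packet sent in that step, or silence. It then updates its estimate and chooses its next awake step, if any. A sleeping node does nothing and hears nothing.

There are no collisions. Local memory and computation are not restricted.

### 2.3 Distances Between Distributions

For distributions $\mu,\mu'$ on a finite set, $D(\mu\|\mu')$ is the relative entropy in nats, and
$$H^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}=\tfrac12\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2 .$$
We use the following standard facts [17].

- $H$ is a metric bounded by $1$, and $2H^2\le D$.
- $D$ and $H^2$ are jointly convex, and neither increases when the same random map is applied to both arguments.
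- The total variation distance is at most $\sqrt2H$ and at most $\sqrt{D/2}$.
- $D$ satisfies the chain rule. If $\mu'$ is a product, $D(\mu\|\mu')$ is at least the sum of the divergences of the marginals.

We also use
$$\mathbb E_\mu g\le D(\mu\|\mu')+\ln\mathbb E_{\mu'}e^g, \tag{1}$$
$$\mathbb E_{\mu'}g\le2\,\mathbb E_\mu g+2D(\mu\|\mu')\qquad\text{for }0\le g\le1. \tag{2}$$
The first is the Donsker–Varadhan inequality. The second follows from $\mu'\le2\mu+2(\sqrt{\mu'}-\sqrt\mu)^2$.

The next lemma is a weak form of the Hellinger chain rule (cf. [18]).

**Lemma 1.** *Let $\mu,\mu'$ be laws of a finite sequence, specified by the conditional laws of each entry given the past. For a sequence, let $\Sigma$ be the sum over its positions of $H^2$ between the two conditional laws. For every event $F$ and $0<\eta<1$,*
$$\mu(F)\le\mu'(F)+\mathbb E_{\mu'}\Sigma/\eta+\sqrt{2\eta}.$$

**Proof.** Let $\mu''$ use the conditional laws of $\mu$ while the partial sum, including the current position, is at most $\eta$. Afterwards it uses those of $\mu'$. Along every sequence, the squared distances $h_x$ between the conditional laws of $\mu''$ and $\mu'$ add up to at most $\eta$.

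Normalizing the geometric means of these conditional laws expresses $\sum\sqrt{\mu''\mu'}$ as an average of products $\prod_x(1-h_x)\ge1-\eta$. So $\mu''$ and $\mu'$ are within total variation $\sqrt{2\eta}$.

Finally, $\mu$ and $\mu''$ agree on every sequence with $\Sigma\le\eta$. Hence $\mu(F)\le\mu''(F\cup\{\Sigma>\eta\})$, and Markov's inequality under $\mu'$ completes the proof. $\square$

## 3 PROBLEM FORMULATION

Each node $v$ holds an integer $y_v$, and $\bar y=\frac1n\sum_vy_v$. The topology is unknown. We give an algorithm for a demanding version of the problem and a lower bound for a lenient one.

**P1 (exact consensus with stopping).** A node initially knows only its identifier and its value, and has private random bits. It must send the same packet on all its outgoing edges. Every node must output $\bar y$ as a ratio of integers and then sleep forever.

**P2 (coarse consensus under a budget).** The values lie in $\{0,1\}$, the identifiers lie in $\{1,\dots,n^5\}$, and all in- and out-degrees are at most two. Each node also knows $n$, the identifiers of its in- and out-neighbors, and a shared infinite random string. Packets have at most $B\ge1$ bits. On every such network, with probability at least $2/3$, all nodes must be awake for at most $K\ge1$ steps and end with estimates that differ from $\bar y$ by less than $1/4$. There is no deadline.

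## 4 EXACT AVERAGE CONSENSUS ALGORITHM WITH LONG PACKETS

### 4.1 Sleep-Scheduled Algorithm

Fix an integer $\gamma\ge1$ and a sufficiently large constant $\ell_0$. The algorithm makes one *attempt* for each size guess $N=2^\ell$, $\ell\ge\ell_0$, with parameters
$$\kappa=\ell^\gamma,\quad L=\lceil\ell/\log\kappa\rceil,\quad \Delta=120\kappa\ell,\quad A=20\ell,$$
$$P=L(4L+18A+18),\quad Q=16PL\Delta .$$
All of these are polynomial in $\ell$.

The *record* of a node contains its identifier, its value, its list of in-neighbors, and all its random choices for the attempt. An awake node broadcasts every record it holds. The *$t$-view* of $v$ consists of the records of all $u$ with $d(u,v)\le t$.

The basic operation is a *sweep* of integer scale $\rho$, which is built from labels and exchanges.

*Labels.* Put $r_j=(L-j)\rho$ and $p_j=\kappa^{j-L}$. We define subgraphs $G_1=\mathcal G_d,G_2,\dots$, and write $d_j$ for distance in $G_j$. At level $j\in\{1,\dots,L\}$, each node of $G_j$ independently becomes a *center* with probability $p_j$. Each center $c$ draws a radius $R_c$ uniformly from $\{r_j+1,\dots,r_{j-1}\}$. Define
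$$\Lambda_j(v)=\{\text{centers }c:\ d_j(c,v)\le R_c\},\qquad \Gamma_j(v)=\{c\in\Lambda_j(v):\ d_j(v,c)\le R_c+\rho\}.$$
A node *retires* at level $j$ if $\Gamma_j(v)\ne\emptyset$. The graph $G_{j+1}$ consists of the remaining nodes and those edges of $G_j$ between them whose endpoints have the same set $\Lambda_j$. Since $p_L=1$, every node retires by level $L$.

*Exchange in $G_j$.* Put $r=6r_0$ and $T=(A+1)r$. The undirected graph $\mathcal R_j$ joins two nodes of $G_j$ when $d_j(u,v)+d_j(v,u)\le r$.

Each node draws a priority uniformly from $\{1,\dots,N^{12}\}$, with ties broken by identifiers. Let $c_a(w)$ be the node of least priority within $\mathcal R_j$-distance $a$ of $w$. For each node $c$ of $G_j$, define the cluster
$$C_c=\{w:\ c\in\{c_0(w),\dots,c_{A+1}(w)\}\}.$$

An exchange lasts for steps $0,\dots,2T+2$. For each cluster $C_c$ containing $w$, let $x$ be the distance from $w$ to $c$ and $x'$ the distance from $c$ to $w$, both in $G_j[C_c]$. If $x\le T$, then $w$ is awake at steps $T-x$ and $T-x+1$. If $x'\le T$, it is awake at steps $T+1+x'$ and $T+2+x'$.

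---

**Algorithm 1** Exact Average Consensus with Sleep Scheduling

**Input:** Each node has an identifier and a value.

**Iteration:** For $\ell=\ell_0,\ell_0+1,\dots$, each node does the following.

1. It discards old records and draws its random choices. It is awake for one step, in which it broadcasts its identifier, and then forms its record.
2. It stays awake for $8L\Delta P$ steps.
3. For $\rho=8L\Delta\cdot2^i$, $i=0,1,\dots$, while $P\rho<N$, it performs a *stage* of $4Q$ independent sweeps of scale $\rho$. Each sweep is a call of Sweep$(1)$. The node computes its schedule on the subgraph induced by the records it holds at the start of the stage.
4. If it holds the record of every in-neighbor listed in its records, it replays the attempt locally. If all nodes obtain all records in the replay, it stops.

**Output:** The sum of the values in the records, divided by the number of records.

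---

**Algorithm 1.A** Sweep$(j)$

**Execution:** For $e=0,1,\dots,\Delta$, the participating nodes do the following.

1. They are awake for one step.
2. They perform the exchange in $G_j$.
3. They are awake for one step.
4. If $j<L$, those in $G_{j+1}$ with $|\Lambda_j|=e$ perform Sweep$(j+1)$. The others sleep for its duration.

---

The intuition is as follows. Along most edges the set $\Lambda_j$ can only grow. Serving nodes in order of $|\Lambda_j|$ therefore lets information travel along a long path in one sweep. Nodes with equal labels are ordered at the next level. Short cycles cannot be ordered, and the exchanges handle them. A view of radius $P\rho$ suffices to compute the schedule, and one stage then doubles that radius.

### 4.2 Convergence Analysis

*Setup:* We consider one sweep. In Lemmas 3–5 we assume that $n\le N$ and that every node holds its $P\rho$-view. A procedure *carries $u$ to $v$* if $v$ ends it with every record that $u$ held at its start.

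**Lemma 2.** *The schedule of a node is determined by its $P\rho$-view. Whatever records it is computed from, the schedule has at most $L(\Delta+1)(4A+10)$ awake steps.*

**Proof.** The sets $\Lambda_j(v)$ and $\Gamma_j(v)$ depend only on walks in $G_j$ of length at most $3r_0$ that end at $v$. Indeed, a path from $v$ to a center $c\in\Lambda_j(v)$ can be continued back to $v$ in at most $r_0$ edges. By induction, the $4r_0(j-1)$-view of $v$ determines whether $v\in G_j$ and which of its incoming edges belong to $G_j$.

The $\mathcal R_j$-neighbors of $w$ are determined by the walks of length at most $r$ ending at $w$. Membership in a cluster is determined within $\mathcal R_j$-distance $A+1$, and two members of a cluster are within $\mathcal R_j$-distance $2(A+1)$. So a view of radius $4Lr_0+3(A+1)r=P\rho$ suffices.

A node takes part in at most one call per level. At each level it belongs to at most $A+2$ clusters, which gives the count. $\square$

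**Lemma 3.** *Given $G_j$, with probability at least $1-2N^{-8}$ the exchange carries $u$ to $v$ for all $\mathcal R_j$-neighbors $u,v$.*

**Proof.** The priorities are distinct with probability at least $1-N^{-10}$, and we condition on this. Fix $u$ and list its component of $\mathcal R_j$ in order of distance from $u$. The number $X$ of successive minima of the priorities in this list satisfies
$$\mathbb E\,2^X\le\prod_{i\le n}(1+1/i)\le2N.$$
If $c_a(u)\ne c_{a+2}(u)$ for all even $a\le A$, then $X\ge10\ell+1$, which has probability at most $N^{-9}$. We may therefore assume that every $u$ has some $a\le A$ with $c_a(u)=c_{a+2}(u)=:c$.

Take a shortest $\mathcal R_j$-path $u=w_0,w_1,\dots,c$. Let $w$ be equal or adjacent to $w_i$. The ball of radius $a-i+1$ about $w$ contains $c$ and lies in the ball of radius $a+2$ about $u$. Hence $c=c_{a-i+1}(w)$ and $w\in C_c$.

Each $\mathcal R_j$-edge at $w_i$ comes from a closed walk of length at most $r$. All nodes of that walk are equal or adjacent to $w_i$, so the walk lies in $C_c$. Thus $G_j[C_c]$ has paths of length at most $T$ from $u$ to $c$ and from $c$ to $v$. The schedule moves records along shortest such paths, one edge per step. $\square$

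**Lemma 4.** *Let $S_j(v)=\{u:d_j(u,v)\le r_{j-1}\}$. With probability at least $1-2LN^{-8}$, every $S_j(v)$ contains at most $\Delta$ centers of level $j$. In that case $|\Lambda_j(v)|\le\Delta$.*

**Proof.** We also show by induction that $|S_j(v)|\le20\ell/p_{j-1}$. This holds for $j=1$ because $p_0\le1/N$.

Condition on a graph $G_j$ for which the size bound holds. The expected number of centers in $S_j(v)$ is at most $\Delta/6$. By the Chernoff bound, it exceeds $\Delta$ with probability at most $2^{-\Delta}\le N^{-10}$.

For the next level, let $W=\{u:d_j(u,v)\le r_j\}$, which contains $S_{j+1}(v)$. Say that $c$ *beats* $w$ if
$$d_j(c,w)\le r_{j-1}<d_j(w,c).$$
No node beats itself, and no two nodes beat each other.

Suppose that $w\in S_{j+1}(v)$. Then $\Lambda_j(w)=\Lambda_j(v)$, this set contains every center in $W$, and $\Gamma_j(w)=\emptyset$. Since $R_c\le r_{j-1}<R_c+\rho$, every center in $W$ beats $w$.

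Put $x=10\ell/p_j$. Among any $k$ nodes, some node is beaten by at most $(k-1)/2$ of them. So fewer than $2x$ nodes of $W$ are beaten by all but fewer than $x$ nodes of $W$. Any other node of $W$ is beaten by all centers in $W$ with probability at most $(1-p_j)^x\le N^{-10}$. A union bound over $v$, $w$ and $j$ completes the induction. $\square$

**Lemma 5.** *For any fixed path with at most $\rho/(8L\Delta)$ edges, the sweep carries its first node to its last with probability at least $1/2$.*

**Proof.** Call an edge $u\to v$ of $G_j$ *bad at level $j$* if
$$\Lambda_j(u)\not\subseteq\Lambda_j(v)\quad\text{or}\quad\Gamma_j(v)\cap\Lambda_j(u)\not\subseteq\Gamma_j(u).$$
This requires a center $c\in S_j(u)$ with $R_c=d_j(c,u)$ or $R_c+\rho=d_j(v,c)$. Given $G_j$ and its centers, the probability of this is at most $2\Delta/\rho$, provided that $S_j(u)$ has at most $\Delta$ centers. Summing over edges and levels gives at most $1/4$.

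The events of Lemmas 3 and 4 fail with total probability at most $4LN^{-8}\le1/4$. So with probability at least $1/2$ they hold and no edge of the path is bad. Assume this.

No edge of $G_j$ joins a participant of a call of Sweep$(j)$ to a nonparticipant, so Lemma 3 applies within each call. We show by downward induction on $j$ that the call carries the first node to the last along every subpath that lies in $G_j$ among its participants.

Split such a subpath into maximal pieces on which $\Lambda_j$ is constant. The values of $|\Lambda_j|$ increase strictly from piece to piece. Within a piece, $\Gamma_j$ can only shrink. Hence the retiring nodes form an initial segment of the piece and have a common center in their sets $\Gamma_j$. The ends of this segment are therefore equal or $\mathcal R_j$-adjacent. The rest of the piece lies in $G_{j+1}$.

Now consider the iteration $e$ equal to the value of $|\Lambda_j|$ on a piece. Step 1 passes the records from the preceding piece into this one. Step 2 carries them across the retiring segment. Step 3 passes them to the first remaining node, and Step 4 carries them to the end of the piece by induction. At level $L$ the whole piece retires, so Step 4 is not needed. $\square$

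**Theorem 1.** *Fix $\delta>0$ and $\gamma>1/\delta$. On every strongly connected digraph with unique identifiers, Algorithm 1 solves P1. All nodes stop at the same step, they do so with probability one, and their output is always exact.*

*With probability at least $1-1/n$, the algorithm takes $O(n^{2+\delta})$ steps, each node is awake for $\log^{O(1)}n$ steps, and each packet contains at most $n$ initial values and $m\log^{O(1)}n$ further bits. The implied constants depend on $\delta$ and $\gamma$.*

**Proof.** By strong connectivity, a nonempty set of nodes that contains all its in-neighbors is $\mathcal V$. So a node performs the replay exactly when it holds all records, and these records determine the attempt. Consequently either all nodes stop with the exact average, or none stops.

Let $N\ge n$. After Step 2, every node holds the view needed for the first stage. Suppose that a stage starts with all $P\rho$-views available. A path with at most $2P\rho$ edges splits into at most $Q$ pieces of the length allowed in Lemma 5. Whatever happened in earlier sweeps, each sweep crosses the next piece with probability at least $1/2$.

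By Hoeffding's inequality, $4Q$ sweeps fail to cross the path with probability at most $e^{-Q/2}\le N^{-10}$. Take one shortest path for each pair of nodes at distance at most $2P\rho$, and apply a union bound over these pairs and over the at most $\ell$ stages. With probability at least $1-1/N$, every stage doubles the radius of the views, and the attempt succeeds. This gives almost sure termination.

By Lemma 2, an attempt costs each node $\ell^{O(1)}$ awake steps, even if it fails. A record contains $\ell^{O(1)}$ bits of random choices. Since $T\le P\rho<N$, a sweep lasts $O(N(\Delta+1)^L)$ steps, where
$$(\Delta+1)^L\le121^L(\kappa^L)^{1+1/\gamma}\le121^L(\kappa N)^{1+1/\gamma}=N^{1+1/\gamma+o(1)}.$$
Summing over the attempts up to the first with $N\ge n$ proves the bounds. $\square$

## 5 BOUNDING THE AWAKE TIME FROM BELOW FOR SHORT PACKETS

Information can cross a path only if its nodes are awake at increasing times. We build a path that winds $6K$ times around a cycle of layers. Its nodes in one layer must then wake at different times on different laps. To prevent this, we let each of them hear its predecessor among many other senders that behave alike. With few bits, it cannot pass on which lap it belongs to.

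The main difficulty is feedback. Since the network is cyclic, the other senders might learn their role and announce it. We show that the same confusion that blocks the path also blocks this feedback.

### 5.1 Network Construction

Given $n,K,B$, put
$$w=\lceil2\log n\rceil,\quad b=w+K(B+1),\quad\lambda=6K,$$
$$s+1=10^6\lambda b,\quad f=300\,b\,(s+1).$$
We will show that P2 cannot be solved if
$$20\,wf^3s\le n, \tag{3}$$
and we assume (3) from now on.

*Modules.* A module has a *name* in $\{0,1\}^w$ and a set of other modules, its *receivers*. It is called a *sender* of each of them. It consists of three parts.

- The *collector* is a directed path with one node for each edge entering it. These edges are attached in the order of the identifiers of the nodes they come from.
- The *gate* is a node whose only in-neighbor is the last node of the collector.
- The *tree* is a binary out-tree rooted at the gate. Its nodes are binary strings, and the gate is the empty string. The gate and every proper prefix of a receiver's name have both children. All other tree nodes are leaves.

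The leaf that equals a receiver's name has one outgoing edge, to that receiver's collector. The remaining leaves are *spare*. Each has one outgoing edge, specified below.

A node's identifier encodes the name of its module, followed by its string in the tree or its distance to the gate in the collector. Identifiers are ordered first by name. This uses $O(n^4)$ identifiers, and all in- and out-degrees are at most two.

*The random network.* There are $f$ layers, numbered modulo $f$, and three kinds of components.

1. There is one module called the *hub*.
2. For each layer $i$ there are $f$ *tails*. A tail has a length $a$, uniform in $\{1,\dots,s\}$, and consists of $a$ modules in layers $i-a+1,\dots,i$. Its last module is a *speaker* of layer $i$.
3. There are $100b$ *probes*. A probe consists of $\lambda f$ modules in consecutive layers, beginning at a uniformly random layer. It is preceded by a module of its own, called its *source*.

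A tail or probe module in layer $i+1$ has as senders the hub, its predecessor if it has one, and a random set of speakers of layer $i$. To draw this set, choose $f/2$ of the $f$ speakers uniformly, and keep each with probability $1/2$.

The spare leaves of a source, and of all modules of its probe except the last, lead to the collector of that source. All other spare leaves lead to the collector of the hub. Thus the only edges leaving a probe and its source start in the last module of the probe.

Names are uniform, and all choices are independent. We call this law the *prior*. The actual network is drawn from the prior conditioned on all names being distinct. There are at most $2f^2s\le n$ modules, so this event has prior probability at least $1/2$. All initial values are $0$.

There are at most $2f^3s$ sender–receiver pairs, and each contributes at most $2w$ tree nodes. There is one collector node per leaf. So the network has at most $10wf^3s\le n/2$ nodes.

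Every module has a spare leaf, since it has fewer than $2^w$ receivers. It follows that every gate reaches the hub and is reached from it. Every other node lies on a walk between gates, so the network is strongly connected.

### 5.2 Information Analysis

*Setup:* Fix an algorithm for P2 and fix its random string, from which any private random bits can also be derived. Put each node to sleep permanently after $K$ awake steps. Run the resulting deterministic algorithm, with parameter $n$, on the random network. We do not assume that it is correct on this smaller network.

The *type* of a module consists of its name and the $K$ symbols heard by its gate, padded with silence. A symbol is a packet or silence, so the set $\mathcal Y$ of types has $2^b\le e^b$ elements. Let $U$ be the type of the hub, and let $Z_i\in\mathcal Y^f$ list the types of the speakers of layer $i$. We call $(U,Z)$ the *environment*.

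**Lemma 6.** *The type of a module other than a source determines when its gate is awake and what the gate sends. There is a function $\Phi$ such that every tail module, and every probe module except the first of its probe, has type*
$$\Phi(\text{its name},\ \text{the multiset of its senders' types}).$$
*Moreover, $Z$ is determined by $U$ and the random choices made for the tails.*

**Proof.** The initial knowledge of a gate depends only on its module's name. Its behavior at all times is therefore determined by the symbols it hears.

Consider the branch from a sender's gate to a receiver. Every internal node on it has both children, so its initial knowledge depends only on the two names. The leaf also knows its position in the receiver's collector, which is determined by the names of all senders. Hence the senders' types and the receiver's name determine the behavior of these branches, of the collector, and of the receiver's gate.

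Finally, the tails receive edges only from one another and from the hub. Given $U$, their gates can be simulated step by step. $\square$

No bound on the running time is needed here, because awake times are functions of the type. We extend $\Phi$ arbitrarily to arguments with repeated names.

For a fixed environment and $p\in\mathcal Y$, let $q_i(\cdot\mid p)$ be the law of
$$\Phi\big(\alpha,\ \{U,p\}\cup\{Z_{i,k}:k\in S\}\big),$$
where the name $\alpha$ and the speaker set $S$ are drawn afresh from the prior. Define $q_i(\cdot\mid\emptyset)$ in the same way, omitting $p$. Put
$$\nu_{i,1}=q_{i-1}(\cdot\mid\emptyset),\qquad\nu_{i,a+1}=\sum_p\nu_{i-1,a}(p)\,q_{i-1}(\cdot\mid p),\qquad\nu_i=\frac1s\sum_{a=1}^s\nu_{i,a}.$$
Thus $\nu_i$ is the law of the last type of a fresh tail that listens to the environment without influencing it. It is a function of
$$W_i=(U,Z_{i-s},\dots,Z_{i-1}).$$

If $(U,Z)=(u,z)$, then each tail, evaluated through $\Phi$ against the fixed values $(u,z)$, ends in its prescribed type. Under the prior, these are independent events for different tails. Conditioning on distinct names at most doubles probabilities. Therefore
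$$\Pr[U=u,Z=z]\le2\prod_{i=0}^{f-1}\prod_{k=1}^f\nu_i(z_{i,k}), \tag{4}$$
where each $\nu_i$ is evaluated at $(u,z)$.

The analysis concerns the quantities
$$t=\mathbb E\,D\big(\mathrm{law}(Z_i\mid W_i)\,\big\|\,\nu_i^{\otimes f}\big),$$
$$\varepsilon_a=\mathbb E\sum_p\nu_{i,a}(p)\,H^2\big(q_i(\cdot\mid p),q_i(\cdot\mid\emptyset)\big),\qquad\varepsilon=\frac1s\sum_{a=1}^s\varepsilon_a .$$
The number $t$ measures the effect of feedback on one layer, and it is finite by (4). The number $\varepsilon$ measures the effect of a predecessor on the next module. Rotating the layer numbers preserves the law of the construction and changes no identifier, so these quantities do not depend on $i$.

**Lemma 7.** $\varepsilon\le(8b+4t)/f$.

**Proof.** Condition on $W_i$. Write $\nu=\nu_i$ and $Y=Z_i$, and let $t'=D(\mathrm{law}(Y)\|\nu^{\otimes f})$.

For a list $M$ of types, consider a module with a uniform name that hears $U$ and, independently with probability $1/2$, each entry of $M$. Let $g(M,p)\in[0,1]$ be the squared Hellinger distance between the laws of its type with and without an additional sender of type $p$. For a uniform $f/2$-subset $J$ of the indices, convexity gives
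$$H^2\big(q_i(\cdot\mid p),q_i(\cdot\mid\emptyset)\big)\le\mathbb E_J\,g(Y_J,p). \tag{5}$$

We first bound $g$ when the additional sender is another speaker. Fix a list $M$, let $\xi_k$ indicate that entry $k$ is heard, and let $O$ be the resulting type. The $\xi_k$ are independent, so their mutual informations with $O$ satisfy
$$\sum_kI(\xi_k;O)\le\ln|\mathcal Y|\le b.$$
Let $\mu_0,\mu_1$ be the laws of $O$ given $\xi_k=0,1$, and let $\mu$ be their average. Then
$$I(\xi_k;O)\ge H^2(\mu_0,\mu)+H^2(\mu_1,\mu)\ge\tfrac12H^2(\mu_0,\mu_1)=\tfrac12g(M_{-k},M_k),$$
where $M_{-k}$ is $M$ without entry $k$.

Now choose $k$ uniformly outside $J$. Given $Y$ and $J\cup\{k\}$, the index $k$ is uniform in that set. Hence
$$\mathbb E\,g(Y_J,Y_k)\le\frac{2b}{f/2+1}\le\frac{4b}f. \tag{6}$$

It remains to replace $Y_k$ by an independent sample $p\sim\nu$. Reveal the coordinates of $Y$ in a uniformly random order. Let $D_j$ be the expected divergence from $\nu$ of the conditional law of the $j$th revealed coordinate. The chain rule gives $\sum_jD_j=t'$. Forgetting the first revealed coordinate and using convexity gives $D_{j+1}\ge D_j$. Thus $D_{f/2+1}\le2t'/f$.

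This last quantity is the divergence between the laws of $(J,k,Y_J,Y_k)$ and $(J,k,Y_J,p)$. By (2) and (6),
$$\mathbb E\,g(Y_J,p)\le(8b+4t')/f.$$
Combine this with (5) and average over $W_i$. $\square$

About $fs/2$ tails cross each layer, so counting the bits in a layer suggests only $t=O(sb)$. That estimate would be too weak for Lemma 9. The next lemma removes the factor $s$ by bounding $t$ in terms of $\varepsilon$, and hence in terms of itself.

**Lemma 8.** *We have $t\le5b$, and consequently $\varepsilon\le28b/f$.*

**Proof.** *Step 1: cutting the tails.* For $1\le i<s$, define
$$\nu_i^-=\frac1s\sum_{a=1}^s\nu_{i,\min(a,i)},\qquad\tilde\nu_i=\Big(1-\frac1f\Big)\nu_i^-+\frac1f\,\mathrm{Unif}(\mathcal Y).$$
The law $\nu_i^-$ describes a fresh tail whose modules before layer $1$ have been removed. Both laws depend only on $U,Z_0,\dots,Z_{i-1}$.

For $a>i$, the laws $\nu_{i,a}$ and $\nu_{i,i}$ are obtained by applying the same kernels $q_1,\dots,q_{i-1}$ to
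$$\sum_p\nu_{0,a-i}(p)\,q_0(\cdot\mid p)\qquad\text{and}\qquad q_0(\cdot\mid\emptyset),$$
respectively. So $\mathbb E H^2(\nu_{i,a},\nu_{i,i})\le\varepsilon_{a-i}$, and convexity gives
$$\mathbb E\,H^2(\nu_i,\tilde\nu_i)\le\varepsilon+1/f. \tag{7}$$

*Step 2: comparison with a law without feedback.* Define a law $\pi$ on environments as follows. Draw $U$ and $Z_0$ uniformly. Then successively draw $Z_i$ from $\tilde\nu_i^{\otimes f}$ for $1\le i<s$, and from $\nu_i^{\otimes f}$ for $s\le i<f$.

Expand $D(\mathrm{law}(U,Z)\|\pi)$ by the chain rule. All terms are nonnegative. For $i\ge s$ the conditioning includes $W_i$, so the corresponding term is at least $t$, by convexity.

For an upper bound on the same divergence, use (4) and $\nu_0(z_{0,k})\le1$. With $x_i=\nu_i/\tilde\nu_i$, the two bounds give
$$(f-s)\,t\le\ln2+(f+1)b+\sum_{i=1}^{s-1}\mathbb E\sum_{k=1}^f\ln x_i(Z_{i,k}). \tag{8}$$

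*Step 3: the cost of the cut tails.* We have $0\le x_i\le fe^b\le e^{2b}$. Put $\theta=1/(2b)$. For $0\le x\le e^{2b}$,
$$x^{1+\theta}-x-\theta(x-1)\le8(\sqrt x-1)^2. \tag{9}$$
Indeed, for $x\le4$, the inequality $x^\theta\le1+\theta(x-1)$ bounds the left side by $\theta(x-1)^2\le9\theta(\sqrt x-1)^2$. For $x\ge4$, the left side is at most $(e-1)x$, while $(\sqrt x-1)^2\ge x/4$.

Averaging (9) under $\tilde\nu_i$ yields
$$\ln\mathbb E_{\nu_i}x_i^\theta\le\mathbb E_{\nu_i}x_i^\theta-1\le16H^2(\nu_i,\tilde\nu_i).$$
Condition on $W_i$, which determines $x_i$. Apply (1) to the function $\theta\sum_k\ln x_i(Z_{i,k})$, with reference law $\nu_i^{\otimes f}$, and then average over $W_i$. By (7) and Lemma 7,
$$\mathbb E\sum_k\ln x_i(Z_{i,k})\le2b\,\big[t+16(f\varepsilon+1)\big]\le130\,bt+288\,b^2 .$$

*Step 4: solving for $t$.* Substituting into (8), we obtain
$$(f-s-130sb)\,t\le(f+2)b+288sb^2 .$$
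Since $f=300b(s+1)$, the coefficient on the left is at least $f/2$, and the right side is at most $5fb/2$. Hence $t\le5b$, and Lemma 7 gives the bound on $\varepsilon$. $\square$

We now turn to the probes. Let $\sigma_c$ consist of the starting layer, the names and the speaker sets of probe $c$. In its *detached run*, we remove the source from the senders of the first module, and let the gates of the hub and the speakers act according to $(U,Z)$. The resulting types $X_1,\dots,X_{\lambda f}$ are computed from $(U,Z,\sigma_c)$ by $\Phi$.

The probe is *blocked* if there are no steps $\tau_1<\dots<\tau_{\lambda f}$ such that, for every $x$, a gate of type $X_x$ is awake at step $\tau_x$.

**Lemma 9.** *A uniformly chosen probe is blocked with probability at least $3/4$.*

**Proof.** *Step 1: the environment depends little on one probe.* Let $\sigma$ collect all the $\sigma_c$, and let $\zeta$ collect the choices made for the tails. Write $\pi_0$ for the prior. Since $\Pr(\sigma,\zeta,U)\le2\pi_0(\sigma)\pi_0(\zeta)$, Jensen's inequality gives
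$$\mathbb E\,D\big(\mathrm{law}(\sigma\mid\zeta,U)\,\|\,\pi_0\big)\le\ln2+\mathbb E\ln\frac{\pi_0(\zeta)}{\Pr(\zeta,U)}\le\ln2+b\le2b .$$
The prior is a product over the $100b$ probes, and the environment is a function of $(\zeta,U)$. So for uniform $c$, the law of $(U,Z,\sigma_c)$ has divergence at most $1/50$ from $\mathrm{law}(U,Z)\otimes\pi_0$. The total variation distance is at most $1/10$.

We work under this product law. Given the environment and the starting layer, $(X_x)$ is then a Markov chain with kernels $q_i$.

*Step 2: restarting the probe.* Choose $a\in\{1,\dots,s\}$ with $\varepsilon_a+\varepsilon_{s+1-a}\le2\varepsilon$. Divide the probe into segments of alternating lengths $a$ and $s+1-a$. Define a second chain in which the first module of every segment ignores its predecessor, using $q_i(\cdot\mid\emptyset)$ in place of $q_i(\cdot\mid p)$.

In the second chain, a segment of length $a'$ that ends in layer $i$ has last type distributed as $\nu_{i,a'}$. The kernels of the two chains differ only at the starts of segments. Regard the environment and the starting layer as a common initial entry of both sequences. By Lemma 8, the sum $\Sigma$ of Lemma 1 has expectation under the second chain at most
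$$\frac{\lambda f}{s+1}\cdot2\varepsilon\le\frac{56\lambda b}{s+1}=56\cdot10^{-6}.$$

*Step 3: the restarted probe is blocked.* Since $s+1$ divides $f$, each of $X_1,X_{f+1},\dots,X_{(\lambda-1)f+1}$ starts a segment. These modules lie in the same layer. In the second chain their types are therefore conditionally independent and identically distributed.

Each type specifies at most $K$ awake steps. For any $\lambda$ sets of at most $K$ steps, at most $K^\lambda$ of their $\lambda!$ orderings admit a strictly increasing selection, because each selection is increasing in at most one ordering. So the second chain fails to be blocked with probability at most
$$K^\lambda/\lambda!\le(e/6)^\lambda<0.01 .$$

Apply Lemma 1 with $\eta=1/800$ and add the error from Step 1. The actual probe fails to be blocked with probability at most $0.01+0.045+0.05+0.1<1/4$. $\square$

**Lemma 10.** *Suppose that a probe is blocked. Insert a directed path of new nodes, with arbitrary initial values, between the collector and the gate of its source. Then the execution outside the probe and its source does not change.*

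**Proof.** Run the probe together with its source, modified or not, while the gates of the hub and the speakers act according to the original environment. Compare this run with the detached run.

Let $\tau_x$ be the first step at which the $x$th gate is awake in both runs and hears different symbols. Put $\tau_x=\infty$ if there is no such step. Up to and including step $\tau_x$, this gate wakes and sends identically in the two runs.

Module $x+1$ has the same senders in both runs, and the gates of all of them except module $x$ act identically. Thus $\tau_{x+1}<\infty$ implies $\tau_x<\tau_{x+1}$. Since the probe is blocked, $\tau_{\lambda f}=\infty$.

The last module therefore sends the same packets with the modified source as with the original one. No other edges leave the probe and its source. So the original execution outside, together with the modified run inside, obeys the algorithm at every node and step. By determinism, it is the execution of the modified network. $\square$

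**Theorem 2.** *There is an absolute constant $c_0>0$ such that every algorithm that solves P2 on all strongly connected $n$-node digraphs with in- and out-degrees at most two satisfies*
$$K^4\,(KB+\log n)^7\log n\ge c_0\,n. \tag{10}$$

**Proof.** Suppose that (3) holds. Lemma 9 applies to every value of the random string, and the law of the network does not depend on that string. By averaging, there are a fixed network and a fixed probe that is blocked with probability at least $3/4$ over the string.

Insert a path in the source of this probe so that the network has exactly $n$ nodes. The path has at least $n/2$ nodes, to which we give unused identifiers. Consider two instances, in which the new nodes all hold $0$ or all hold $1$. Both are valid instances of P2. The first has average $0$, and the second has average at least $1/2$.

With probability at least $1/3$, the same random string makes the algorithm succeed on both instances. Since $1/3+3/4>1$, some such string also makes the probe blocked. For this string, the forced sleep after $K$ awake steps has no effect on either instance. By Lemma 10, the gate of the hub ends with the same estimate in both. That estimate cannot differ by less than $1/4$ from both averages, which is a contradiction.

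Hence $n<20wf^3s$. Now $s=O(Kb)$, $f=O(Kb^2)$, $w=O(\log n)$ and $b=O(KB+\log n)$, which gives (10). $\square$

**Remark 1.** The proof shows that a node outside the probe cannot distinguish two assignments of values to the inserted path. So (10) also holds for max-consensus. It holds for broadcasting one bit as well, by placing the originator on that path. Since an algorithm may ignore identifiers, the bound also covers anonymous nodes.

## 6 PACKET AND ENERGY REQUIREMENTS FOR ACHIEVING AVERAGE CONSENSUS

**Proposition 1.** *Every algorithm for P2 has the following properties.*

1. *If $B=O(\log n)$, then $K=\Omega(n^{1/11}/\log^{8/11}n)$.*
2. *If $K=\log^{O(1)}n$, then $B\ge n^{1/7}/\log^{O(1)}n$.*
3. *If $B\ge\log n$, then $KB=\Omega((n/\log n)^{1/11})$.*

**Proof.** The first two statements follow by substitution in (10). For the third, the left side of (10) is at most $2^7(KB)^{11}\log n$. $\square$

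By the second statement, the awake time of Theorem 1 cannot be achieved without packets of polynomial length. The third applies when a step lasts as long as a $B$-bit packet and a radio draws power throughout each awake step. The battery must then hold energy proportional to $KB$, and no choice of packet length makes this subpolynomial.

Table 1 compares the settings for binary initial values. Short packets have $O(\log n)$ bits.

**Table 1.** Worst-case awake steps of the busiest node.

| Links | Topology | Packets | Awake steps |
|---|---|---|---|
| bidirectional | unknown, $n$ known | short | $\Theta(\log n)$ [3, 4, 5] |
| one-way | known | short | $O(1)$ |
| one-way | unknown | polynomial length | $\log^{O(1)}n$ with high probability (Theorem 1) |
| one-way | unknown, $n$ known | short | at least $n^{1/11-o(1)}$ (Theorem 2), at most $O(n)$ |

The second row is obtained by summing along an in-tree and distributing the result along an out-tree. The upper bound in the last row is obtained by pipelined flooding of all identifier–value pairs with the radios always on.

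**Remark 2.** The lower bound depends on charging for idle listening. If waiting is free, as in [1], one bit can be flooded with one broadcast per node. The bound also concerns the busiest node of a worst-case digraph. It makes no claim about the mean energy per node or about geometric networks.

## 7 CONCLUSIONS

We studied average consensus on unknown strongly connected digraphs whose nodes have identifiers and pay for every awake step. With logarithmic packets, some node must be awake for polynomially many steps in the worst case, even for a coarse estimate and without a deadline. With packets of polynomial length, a randomized algorithm computes the exact average and stops after polylogarithmically many awake steps, with high probability. Quantization, which does not change the order of the awake time over bidirectional links, can therefore raise it from polylogarithmic to polynomial over one-way links.

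The optimal exponent for short packets lies between $1/11$ and $1$ and remains open. It also remains open whether the mean awake time must be polynomial, and whether the guarantees of Algorithm 1 can be achieved deterministically.
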